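# A short proof of the Mao–Zhou theorem on approximating Korobov functions by deep convolutional neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract** Mao and Zhou obtained explicit rates for approximating Korobov functions by deep convolutional neural networks (DCNNs). We give a short, self-contained proof of their theorem, constants included. All sparse grid basis functions are affine copies of one function, and a single short filter can carry out one step of the computation in every copy at once. The argument also removes a logarithmic factor from their bounds on the depth and on the number of free parameters.

**Keywords** Deep convolutional neural networks · Korobov spaces · Sparse grids · Weight sharing

**Mathematics Subject Classification** 68T07 · 41A25

## 1 Introduction

Functions with bounded mixed derivatives can be approximated at rates whose polynomial order is independent of the dimension. This is classical for sparse grids [2]. Montanelli and Du [8] proved it for deep ReLU networks, and Mao and Zhou [7] proved it for the single-channel DCNNs of [13]. The convolutional case is harder because every connection matrix must be a banded Toeplitz matrix. Most of the proof in [7] consists of designing filters and biases for the individual operations in an approximate product.

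In this paper we replace those constructions by one general observation. If the states of many copies of a small network are stored in suitable positions, then one filter applies any prescribed matrix to all of them. The length of this filter does not depend on the number of copies.

We first fix notation. Let $\Omega=[0,1]^d$, and let $\sigma(u)=\max\{u,0\}$ act on vectors entry by entry. A vector $v\in\mathbb R^D$ is identified with a sequence on $\mathbb Z$ that vanishes outside $\{1,\dots,D\}$. Convolution is defined by $(w*v)_q=\sum_k w_{q-k}v_k$. When $w$ is supported in $\{0,\dots,s\}$, we write $T^w:\mathbb R^D\to\mathbb R^{D+s}$ for the map $v\mapsto w*v$.

**Definition 1** Put $d_j=d+js$. A **DCNN** of depth $J$ has filters $\mathbf w=\{w^{(j)}\}_{j=1}^J$ supported in $\{0,\dots,s\}$ and biases $\mathbf b=\{b^{(j)}\in\mathbb R^{d_j}\}_{j=1}^J$. Its layers are
$$h^{(0)}(x)=x,\qquad h^{(j)}(x)=\sigma\big(T^{w^{(j)}}h^{(j-1)}(x)-b^{(j)}\big),\quad 1\le j\le J.$$
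Its hypothesis space is $\mathcal H_J^{\mathbf w,\mathbf b}=\{c\cdot h^{(J)}:c\in\mathbb R^{d_J}\}$, a space of functions on $\Omega$.

In the number $\mathcal N$ of **free parameters**, each filter counts $s+1$ and the vector $c$ counts $d_J$. As in [7, 13], a bias whose middle entries coincide,
$$b^{(j)}_{s+1}=\dots=b^{(j)}_{d_j-s},\tag{1.1}$$
has this common value counted once, so it contributes at most $2s+1$. Every other bias is counted in full.

**Definition 2** Let $1\le p\le\infty$. A function $f$ belongs to the **Korobov space** $X^{2,p}(\Omega)$ if its weak derivatives $D^kf$ with $k\in\{0,1,2\}^d$ lie in $L^p(\Omega)$ and $f=0$ on $\partial\Omega$. We set
$$\|f\|_{\mathbf 2,p}=\|D^{(2,\dots,2)}f\|_p+\|f\|_p.$$

**Remark 1** Dilating such an $f$ about the centre of $\Omega$ and mollifying gives smooth functions $f_\nu$ with $D^kf_\nu\to D^kf$ in $L^1(\Omega)$ for all $k\in\{0,1,2\}^d$. The inequality $\|u\|_\infty\le\|u\|_1+\|u'\|_1$ on $[0,1]$, applied in each variable, shows that $(f_\nu)$ is uniformly Cauchy on $\Omega$. We identify $f$ with the continuous limit, which vanishes at every point of $\partial\Omega$.

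## 2 Main results

We prove the following theorem in Section 6.

**Theorem 1** *Let $2\le s\le d$ and $N\ge2^{16}$. There is a DCNN with*
$$J\le\frac{10\,d^2N}{s-1},\qquad \mathcal N\le 21\,d^2\min\{d,\log_2N\}\,(\log_2N)\,N,\tag{2.1}$$
*such that for every $1\le p\le\infty$ and every $f\in X^{2,p}(\Omega)$ with $\|f\|_{\mathbf 2,p}\le1$,*
$$\inf_{F\in\mathcal H_J^{\mathbf w,\mathbf b}}\|F-f\|_p\le\min\big\{1,\ (\log_2N)^{3(d-1)}N^{-2}\big\}.\tag{2.2}$$

The theorem of Mao and Zhou follows at once.

**Corollary 1** ([7, Theorem 1]) *Let $2\le s\le d$, $1\le p\le\infty$, $N\ge 2^{16}$, and let $f\in X^{2,p}(\Omega)$ satisfy $\|f\|_{\mathbf 2,p}\le1$. There is a DCNN with*
$$J\le\Big(\frac{168}{s-1}+2\Big)(\log_2d)\,d^2(\log_2N)N,\qquad \mathcal N\le13385\,d^2(\log_2d)^2(\log_2N)^2N,\tag{2.3}$$
*and*
$$\inf_{F\in\mathcal H_J^{\mathbf w,\mathbf b}}\|F-f\|_p\le\Big((\log_2N)^{(3-\frac1p)(d-1)}+1\Big)N^{-(2-\frac1p)}.$$

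*Proof* Since $\log_2d\ge1$, (2.1) implies (2.3). With $E=(\log_2N)^{3(d-1)}N^{-2}$, the error in (2.2) is at most
$$\min\{1,E\}\le E^{1-\frac1{2p}}\le(\log_2N)^{(3-\frac1p)(d-1)}N^{-(2-\frac1p)}.\qquad\square$$

**Remark 2** The range $2\le s\le d$ covers everything proved in [7]. The depth bound in (2.3) is undefined for $s=1$, both bounds are zero for $d=1$, and [7, Section 5.3] assumes $s<d$ when counting parameters.

The case $s>d$ also follows. Take the network of Theorem 1 for $s=2$ and append zeros to its filters and biases. The hypothesis space is unchanged, and the depth is at most $10d^2N\le 2d^2(\log_2N)N$. So Corollary 1 holds for all $s\ge2$ if the appended zeros are not counted as free parameters. Without this proviso, no bound on $\mathcal N$ could be independent of $s$.

## 3 Comparisons and discussion

The proof in [7] stores each intermediate quantity in a block of length proportional to $N$ and combines blocks using filters of comparable length. It needs separate constructions for the hat functions, the sawtooth iteration and a binary tree of products. Each of the roughly $\log N$ iterations costs a number of layers proportional to $N$. Li and Zhang [5] extend this method to higher smoothness, again with depth of order $N\log N$.

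Here the quantities belonging to one basis function are stored together. Proposition 1 then converts the whole computation into convolutions by one rule, and the cost of an iteration is independent of $N$. The error analysis is also shorter. It treats all $p$ together and does not require the approximate product to preserve zeros or to take values in $[0,1]$.

Simulating one fully connected network by a convolutional network is a known technique, and we claim no novelty for the case $M=1$ of Proposition 1. Zhou [14] does this with downsampling, and Petersen and Voigtlaender [9] do it with several channels and periodic convolutions. Yang and Fan [11, Appendix A] use the ideas of [13, 14] to transfer their results for fully connected networks to CNNs. For Korobov functions they obtain the rate $J^{-4}$ up to logarithms, which is asymptotically faster than (2.2). That route rests on their super-approximation theorem, which is stated for sufficiently large networks and with an unspecified constant depending on $d$.

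To our knowledge, the new point here is the simultaneous simulation of $M$ copies of a network of depth $L$ in a single channel. It takes depth proportional to $M+L$, and only $L$ biases fail (1.1). This is what lets the most elementary approximation scheme meet both bounds in (2.3).

The other ingredients are known, and we include their proofs.

- Lemma 1 is a form of Zhou's factorization argument [13], which appears as [7, Lemma 1]. The stacking of rows into one filter in Section 5.1 also comes from [13].
- Lemma 2 is Yarotsky's approximate multiplication [12], which is based on Telgarsky's sawtooth functions [10]. We write it as a folding with a conserved quantity. See [4] for another treatment by folding.
- Lemma 3 is the usual sparse grid estimate [2], derived here from the classical Lévy–Ciesielski expansion of the Brownian bridge covariance. It was already observed in [3, 5, 6] that the loss of $1/p$ in the exponent is unnecessary.
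- Approximating one generator by a network and then taking affine copies is a standard device; see [1].

## 4 Two basic blocks

### 4.1 Representing a long convolution by a DCNN

The first block applies a filter of any length and erases all entries outside a chosen set.

**Lemma 1** *Let $s\ge2$, $n\ge1$ and $r=\lceil n/(s-1)\rceil$. Let $V\subset\mathbb R^D$ be bounded, let $W$ be supported in $\{0,\dots,n\}$, let $S\subset\{1,\dots,D+n\}$, and let $\beta_q\in\mathbb R$ for $q\in S$. There are $r$ consecutive convolutional layers that send each $v\in V$ to the vector in $\mathbb R^{D+rs}$ with entries*
$$\sigma\big((W*v)_q+\beta_q\big)\quad\text{for }q\in S,\qquad 0\quad\text{for }q\notin S.$$
*All their biases except possibly the last satisfy (1.1).*

*Proof* The polynomial $\sum_kW_kz^k$ is a constant times a product of real linear and quadratic factors. Collect these factors into groups, closing a group as soon as its degree is at least $s-1$. Each group has degree at most $s$, and there are at most $r$ groups. Absorb the constant into one factor, adding factors equal to $1$ if needed. This gives
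$$W=w^{(r)}*\dots*w^{(1)}$$
with each $w^{(j)}$ supported in $\{0,\dots,s\}$.

Put $u_0=v$ and $u_j=T^{w^{(j)}}u_{j-1}$, so that $u_r=W*v$. Let $C$ bound the absolute values of all entries of all $u_j$ for $v\in V$. Define vectors $e_j\in\mathbb R^{D+js}$ as follows: $e_0=0$, $e_j=(C,\dots,C)$ for $0<j<r$, and $e_r$ has entries $\beta_q$ on $S$ and $-C$ elsewhere. Take
$$b^{(j)}=T^{w^{(j)}}e_{j-1}-e_j.$$
Layer $j$ sends $u_{j-1}+e_{j-1}$ to $\sigma(u_j+e_j)$, which equals $u_j+e_j$ when $j<r$. The output is therefore $\sigma(u_r+e_r)$, as required.

For $j<r$, both $e_{j-1}$ and $e_j$ are constant vectors. Convolving a constant vector with $w^{(j)}$ gives a vector that is constant apart from its first and last $s$ entries. This proves (1.1). $\square$

### 4.2 Approximating one hat function by a narrow network

**Definition 3** A **fully connected network** of width $R$ and depth $L$ is a function $\Psi(y)=\alpha\cdot y^{(L)}$, where $\alpha\in\mathbb R^R$ and
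$$y^{(0)}=y\in\mathbb R^d,\qquad y^{(t)}=\sigma\big(A^{(t)}y^{(t-1)}+\beta^{(t)}\big)\in\mathbb R^R,\quad1\le t\le L.$$

The second block approximates the tensor product hat function
$$\Phi(y)=\prod_{j=1}^d\phi(y_j),\qquad\phi(u)=\sigma(1-|u|).$$

**Lemma 2** *Let $d\ge2$, and let $m\in\mathbb N$ satisfy $4^m\ge d$. There is a fully connected network $\Psi$ of width $2d+2$ and depth $2+(d-1)(m+1)$ such that $|\Psi-\Phi|\le(d-1)4^{-m}$ on $\mathbb R^d$.*

*Proof* For $\tau>0$, consider the fold
$$(u,v,z)\longmapsto\big(|u|-\tau,\ |v|-\tau,\ z+2\tau|u|-2\tau|v|\big).$$
It preserves $u^2-v^2+z$. If $u,v\in[-2\tau,2\tau]$, their new values lie in $[-\tau,\tau]$.

Given $a,b\in[-2,2]$, start from $\big(\frac{a+b}2,\frac{a-b}2,0\big)$, where the preserved quantity is $ab$. Apply the folds with $\tau=1,\frac12,\dots,2^{-m}$, and call the final third coordinate $\widetilde\times(a,b)$. At the end $u^2,v^2\in[0,4^{-m}]$, so
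$$|\widetilde\times(a,b)-ab|\le4^{-m}.$$
Put $P_1=\phi(y_1)$ and $P_j=\widetilde\times(P_{j-1},\phi(y_j))$ for $2\le j\le d$. Since $0\le\phi\le1$, induction gives
$$|P_j-\phi(y_1)\cdots\phi(y_j)|\le(j-1)4^{-m}\le1.$$
In particular $|P_j|\le2$, which justifies the next step of the induction. We take $\Psi=P_d$.

It remains to count neurons. If a layer contains $\sigma(\xi)$ and $\sigma(-\xi)$, then $\xi$, $|\xi|$ and $\sigma(\xi)$ are linear functions of that layer. Use $\xi=y_j$ in the first layer and $\xi=1-|y_j|$ in the second, for $1\le j\le d$. This produces all $\phi(y_j)$. Each of the $(d-1)(m+1)$ folds takes one further layer, in which $\xi$ runs over $u,v,z$ and the at most $d-2$ factors not yet used. Thus width $2(d+1)$ suffices, and $P_d$ is a linear function of the last layer. $\square$

## 5 Constructing the deep CNN

The main step is to run many copies of one fully connected network inside a DCNN.

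**Proposition 1** *Let $2\le s\le d\le R$. Let $\Psi$ be a fully connected network of width $R$ and depth $L$, and let $\Lambda_1,\dots,\Lambda_M:\mathbb R^d\to\mathbb R^d$ be affine maps. There is a DCNN whose hypothesis space contains $\Psi\circ\Lambda_1,\dots,\Psi\circ\Lambda_M$ and which satisfies*
$$J\le\frac{R^2(M+3L)}{s-1},\qquad\mathcal N\le(L+5)(d+sJ).\tag{5.1}$$

The proof occupies the rest of this section. Let $y^{(t)}_{k,i}(x)$ be the $i$-th entry of layer $t$ of $\Psi$ at the input $\Lambda_k(x)$. We store this number at position
$$\pi_t(k,i)=(k+t-2)R^2+a_ti,\qquad\text{where }a_t=\begin{cases}R,&t\text{ odd},\\1,&t\text{ even}.\end{cases}$$
Each copy thus occupies a window of length $R^2$, in which its entries are alternately spread out and packed together. Since $1\le a_ti\le R^2$, the positions for a fixed $t$ are distinct. They form a set $S_t\subset\{1,\dots,(M+t-1)R^2\}$.

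Let $Y^{(t)}(x)$ be the sequence with entry $y^{(t)}_{k,i}(x)$ at $\pi_t(k,i)$ and zeros outside $S_t$. We realize each arrow in
$$x\longmapsto Y^{(1)}(x)\longmapsto\dots\longmapsto Y^{(L)}(x)$$
by one application of Lemma 1, with $S=S_t$ and $n=n_t$. Here $n_1=MR^2$ and $n_t=2R^2$ for $t\ge2$. The inputs are bounded because $x\in\Omega$. The condition on $S$ holds because
$$D+n_t\ge n_1+\dots+n_t\ge(M+t-1)R^2.$$
So we only have to specify $W$ and the numbers $\beta_q$.

### 5.1 Generating the first layer of every copy

Since $\Lambda_k$ is affine, there are constants $B_{k,i,j}$ and $\gamma_{k,i}$ with
$$y^{(1)}_{k,i}(x)=\sigma\Big(\sum_{j=1}^dB_{k,i,j}\,x_j+\gamma_{k,i}\Big).$$
The positions $\pi_1(k,i)$ are distinct positive multiples of $R\ge d$. Hence the numbers $\pi_1(k,i)-j$ with $1\le j\le d$ are distinct elements of $\{0,\dots,n_1\}$. Set $W_{\pi_1(k,i)-j}=B_{k,i,j}$, and let $W$ vanish elsewhere. Then
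$$(W*x)_{\pi_1(k,i)}=\sum_{j=1}^dB_{k,i,j}\,x_j.$$
Lemma 1 with $\beta_{\pi_1(k,i)}=\gamma_{k,i}$ gives $Y^{(1)}(x)$.

### 5.2 Advancing all copies with one filter

Let $2\le t\le L$, and put
$$\delta(i,j)=R^2+a_ti-a_{t-1}j\in\{0,\dots,2R^2\},\qquad1\le i,j\le R.$$
These $R^2$ numbers are pairwise incongruent modulo $R^2$. Indeed, $\{a_t,a_{t-1}\}=\{1,R\}$, so the residue modulo $R$ determines one of $i,j$, and the residue modulo $R^2$ then determines the other. Set $W_{\delta(i,j)}=A^{(t)}_{ij}$, and let $W$ vanish elsewhere.

By the definition of the positions,
$$\pi_t(k,i)-\pi_{t-1}(k',j)=\delta(i,j)+(k-k')R^2.$$
If $k'=k$, the value of $W$ at this index is $A^{(t)}_{ij}$. If $k'\ne k$, the index is congruent to $\delta(i,j)$ but different from it, so the value is $0$. Therefore, for every $k$ and $i$,
$$\big(W*Y^{(t-1)}(x)\big)_{\pi_t(k,i)}=\sum_{j=1}^RA^{(t)}_{ij}\,y^{(t-1)}_{k,j}(x).$$
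Lemma 1 with $\beta_{\pi_t(k,i)}=\beta^{(t)}_i$ gives $Y^{(t)}(x)$.

The last layer of the resulting DCNN is $Y^{(L)}$. Its hypothesis space therefore contains $\Psi\circ\Lambda_k=\sum_i\alpha_iy^{(L)}_{k,i}$ for every $k$.

### 5.3 Complexity analysis

The depth is $J=\sum_{t=1}^L\lceil n_t/(s-1)\rceil$. Since $s-1\le R^2$,
$$(s-1)J\le\sum_{t=1}^L(n_t+R^2)\le R^2(M+3L).$$
The filters and the biases satisfying (1.1) contribute at most $(3s+2)J\le4sJ\le4d_J$ parameters. There are at most $L$ other biases. Each of these, and the vector $c$, contributes at most $d_J$. Hence $\mathcal N\le(L+5)d_J$, which proves Proposition 1. $\square$

## 6 Estimating the approximation error

For $l\in\mathbb Z_+^d=\{0,1,2,\dots\}^d$, let $|l|=l_1+\dots+l_d$ and
$$I_l=\{i\in\mathbb Z_+^d: i_j<2^{l_j}\text{ for all }j\}.$$
For $i\in I_l$, define
$$\Lambda_{l,i}(x)=\big(2^{l_j+1}x_j-2i_j-1\big)_{j=1}^d,\qquad\phi_{l,i}=\Phi\circ\Lambda_{l,i}.$$
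For fixed $l$, these $2^{|l|}$ functions are supported in the boxes $\prod_j[2^{-l_j}i_j,\,2^{-l_j}(i_j+1)]$ and vanish on the boundaries of the boxes. Thus
$$\phi_{l,i}\ge0,\qquad\sum_{i\in I_l}\phi_{l,i}\le1,\qquad\int_\Omega\phi_{l,i}=2^{-d-|l|}.\tag{6.1}$$

**Lemma 3** *Let $1\le p\le\infty$ and $f\in X^{2,p}(\Omega)$ with $\|f\|_{\mathbf 2,p}\le1$. There are numbers $v_{l,i}$ with $\sum_{l,i}|v_{l,i}|\le2^{-d}$ such that, for every $n\in\mathbb N$,*
$$\Big\|f-\sum_{|l|<n}\sum_{i\in I_l}v_{l,i}\phi_{l,i}\Big\|_p\le6^{-d}(n+1)^{d-1}4^{-n}.$$

*Proof* Let $G(x,t)=\min\{x,t\}-xt$ on $[0,1]^2$. For $u\in C^2[0,1]$, integration by parts gives
$$u(x)-(1-x)u(0)-xu(1)=-\int_0^1G(x,t)u''(t)\,dt.$$
Apply this in each variable to the functions $f_\nu$ of Remark 1, and let $\nu\to\infty$. On the left, every term other than $f_\nu(x)$ is a fixed multiple of a boundary value of $f_\nu$, so it tends to zero. With $g=(-1)^dD^{(2,\dots,2)}f$ we obtain
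$$f(x)=\int_\Omega\prod_{j=1}^dG(x_j,t_j)\,g(t)\,dt,\qquad\|g\|_1\le\|g\|_p\le1.\tag{6.2}$$

In one variable, the $L^2$-normalized Haar function on $[2^{-l}i,2^{-l}(i+1)]$ has integral $2^{-l/2-1}\phi_{l,i}(x)$ over $[0,x]$. Parseval's identity for the indicators of $[0,x]$ and $[0,t]$ in the Haar basis therefore reads
$$\min\{x,t\}=xt+\sum_{l\ge0}\ \sum_{0\le i<2^l}2^{-l-2}\phi_{l,i}(x)\phi_{l,i}(t).$$
Multiplying the resulting nonnegative series for $G(x_j,t_j)$ gives
$$\prod_{j=1}^dG(x_j,t_j)=\sum_{l\in\mathbb Z_+^d}K_l(x,t),\qquad K_l(x,t)=4^{-d}2^{-|l|}\sum_{i\in I_l}\phi_{l,i}(x)\phi_{l,i}(t).$$
This series converges uniformly by (6.1). So (6.2) yields $f=\sum_lf_l$, where
$$f_l(x)=\int_\Omega K_l(x,t)g(t)\,dt=\sum_{i\in I_l}v_{l,i}\phi_{l,i}(x),\qquad v_{l,i}=4^{-d}2^{-|l|}\int_\Omega\phi_{l,i}\,g.$$
By (6.1) and (6.2), $\sum_{l,i}|v_{l,i}|\le4^{-d}\sum_l2^{-|l|}=2^{-d}$.

The kernel $K_l$ is nonnegative and symmetric, and (6.1) gives $\int_\Omega K_l(x,t)\,dt\le\kappa_l:=8^{-d}4^{-|l|}$. Hence $\|f_l\|_p\le\kappa_l$. This is immediate for $p=\infty$. For $p<\infty$ it follows by integrating in $x$ the Hölder inequality
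$$|f_l(x)|^p\le\kappa_l^{p-1}\int_\Omega K_l(x,t)|g(t)|^p\,dt.$$

Finally, every $l$ with $|l|\ge n$ can be written as $l'+l''$ with $l',l''\in\mathbb Z_+^d$ and $|l'|=n$. There are at most $(n+1)^{d-1}$ such $l'$, so
$$\sum_{|l|\ge n}\|f_l\|_p\le8^{-d}(n+1)^{d-1}4^{-n}\sum_{l''\in\mathbb Z_+^d}4^{-|l''|}=6^{-d}(n+1)^{d-1}4^{-n}.\qquad\square$$

*Proof of Theorem 1* Write $\lambda=\log_2N\ge16$ and $E=\lambda^{3(d-1)}N^{-2}$.

If $E\ge1$, take one layer with zero filter and zero bias. It has at most $6d$ parameters and satisfies (2.1). The function $F=0$ gives (2.2), because $\|f\|_p\le1$.

Now let $E<1$, that is, $N>\lambda^{3(d-1)/2}$. Taking logarithms gives $\lambda>6(d-1)\ge3d$. Choose
$$n=\big\lfloor\log_2(N/\lambda^{d-1})\big\rfloor,\qquad m=\lfloor\lambda\rfloor.$$
Then $1\le n\le\lambda-1$ and $4^m\ge d$. Let $\Psi$ be the network of Lemma 2. Apply Proposition 1 to $\Psi$ and the maps $\Lambda_{l,i}$ with $|l|<n$ and $i\in I_l$. The resulting DCNN depends on neither $f$ nor $p$.

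We first bound its size. Summing over $l_d$ for each of the at most $n^{d-1}$ choices of $l_1,\dots,l_{d-1}$, we find
$$M=\sum_{|l|<n}2^{|l|}\le n^{d-1}2^n\le N.$$
The width of $\Psi$ is $R=2d+2\le3d$. Since $\lambda-d\ge\frac23\lambda\ge6$, its depth satisfies
$$L+5\le7+(d-1)(\lambda+1)=d\lambda-(\lambda-d-6)\le d\lambda.$$
In particular $3L\le\lambda^2\le N/256$, because $\lambda^22^{-\lambda}$ is decreasing for $\lambda\ge16$. Now (5.1) and $s/(s-1)\le2$ give
$$J\le\frac{9d^2(N+N/256)}{s-1}\le\frac{10d^2N}{s-1},\qquad\mathcal N\le d\lambda\,(d+20d^2N)\le21d^3\lambda N.$$
As $d<\lambda$, this is (2.1).

For the error, take the coefficients of Lemma 3 and put
$$F=\sum_{|l|<n}\sum_{i\in I_l}v_{l,i}\,\Psi\circ\Lambda_{l,i}\in\mathcal H_J^{\mathbf w,\mathbf b}.$$
We have $4^{-n}\le4\lambda^{2(d-1)}N^{-2}$, $4^{-m}\le4N^{-2}$ and $(d-1)2^{-d}\le\frac14$. Lemmas 2 and 3 therefore give
$$\|F-f\|_p\le6^{-d}\lambda^{d-1}4^{-n}+2^{-d}(d-1)4^{-m}\le\frac E9+N^{-2}\le E.$$
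This proves (2.2). $\square$
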